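# AN AVERAGING APPROACH TO A CONSTRAINED LEAST SQUARES ITERATION

Claude

*Autonomous unpublished manuscript*

A Tikhonov-regularized least squares problem is considered over the common fixed-point set of finitely many nonexpansive mappings of a Hilbert space. Reich and Xu showed that a cyclic iteration converges strongly to its solution, under standard conditions on the step sizes, provided that a full cycle of the mappings creates no further fixed points. A short, self-contained proof of their theorem is given. One telescoping sum bounds the squared error in terms of a weighted mean of the iterates, and one summation by parts shows that the weak cluster points of these means are feasible. Asymptotic regularity of the iterates is not needed.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A$ be a bounded linear operator on $H$, and let $b\in H$. (For a complex space, use the real part of the inner product.) The least squares problem

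$$\min_{x\in C}\ \tfrac12\|Ax-b\|^2 \tag{1.1}$$

need not have a solution. For $\varepsilon>0$, its Tikhonov regularization

$$\min_{x\in C} f_\varepsilon(x):=\tfrac12\|Ax-b\|^2+\tfrac12\varepsilon\|x\|^2 \tag{1.2}$$

has a continuous, strongly convex objective, and hence exactly one solution $x_\varepsilon$.

Reich and Xu [10] approximate $x_\varepsilon$ by a cyclic iteration when $C$ is the common fixed-point set of $N$ nonexpansive mappings. Their main result [10, Theorem 3.6], restated with its assumptions as Theorem 3.3 below, is the strong convergence of this iteration. The usual proof has two rounds. A first recursive inequality gives the asymptotic regularity $x_{n+N}-x_n\to0$, after which the demiclosedness principle places the weak cluster points of $\{x_n\}$ in $C$. A second recursive inequality then gives $x_n\to x_\varepsilon$.

In this paper, we dispense with the first recursion. Once the second inequality is summed, its right-hand side depends on the iterates only through a weighted mean. It is therefore enough to locate the weak cluster points of the means, which can be done for any bounded approximate orbit. We do this in Section 2 and deduce the theorem in Section 3. Beyond elementary Hilbert space facts, we use only that bounded sequences have weakly convergent subsequences.

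## 2. Behavior of weighted means

Let $T_1,\dots,T_N:H\to H$ be nonexpansive, that is, $\|T_ix-T_iy\|\le\|x-y\|$ for all $x,y\in H$. Extend the list periodically by $T_{n+N}=T_n$, and write

$$U_i:=T_{i+N}\circ\cdots\circ T_{i+1},\qquad 1\le i\le N, \tag{2.1}$$

for the full cycles. The fixed-point set of a mapping $T$ is denoted by $F(T)$.

Let $w_1,w_2,\ldots\ge0$ be weights with $W_n:=1+w_1+\cdots+w_n\to\infty$. Since any finite number of terms is negligible compared with $W_n$,

$$\delta_k\to0\quad\Longrightarrow\quad\sum_{k=1}^n w_k\delta_k=o(W_n). \tag{2.2}$$

The following lemma adapts the averaging argument of nonlinear ergodic theory (Baillon [2], Brézis and Browder [5]) to approximate cyclic orbits.

**LEMMA 2.1.** *Suppose that $F(U_i)=C$ for every $i$ and that*

$$V_n:=\sum_{k=1}^n|w_{k+N}-w_k|=o(W_n). \tag{2.3}$$

*If $\{x_n\}$ is bounded and $x_n-T_nx_{n-1}\to0$, then every weak cluster point of*

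$$y_n:=\frac1{W_n}\sum_{k=1}^n w_kx_k \tag{2.4}$$

*belongs to $C$.*

*Proof.* Let $y_n\to y$ weakly along a subsequence, and let $\sum^{(i)}$ denote summation over $1\le k\le n$ with $k\equiv i\pmod N$. Along a further subsequence, for each $i$,

$$\frac1{W_n}\sum\nolimits^{(i)}w_k\to\lambda_i,\qquad \frac1{W_n}\sum\nolimits^{(i)}w_kx_k\to\lambda_iz_i\ \text{ weakly}, \tag{2.5}$$

with $\lambda_i\ge0$ and $z_i\in H$. (If $\lambda_i=0$, the second limit is $0$ because $\{x_k\}$ is bounded.) Then $y=\sum_i\lambda_iz_i$ and $\sum_i\lambda_i=1$. As $C$ is convex, it suffices to show that $U_iz_i=z_i$ whenever $\lambda_i>0$.

Fix such an $i$, and put $z=z_i$, $U=U_i$, and $s_k=\|x_k-Uz\|^2$. For $k\equiv i$, applying the inequality $\|x_j-T_jh\|\le\|x_{j-1}-h\|+\|x_j-T_jx_{j-1}\|$, $h\in H$, a total of $N$ times gives

$$\|x_{k+N}-Uz\|\le\|x_k-z\|+o(1).$$

By boundedness, $s_{k+N}\le\|x_k-z\|^2+o(1)$, and so

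$$\|z-Uz\|^2+2\langle x_k-z,\,z-Uz\rangle=s_k-\|x_k-z\|^2\le s_k-s_{k+N}+o(1). \tag{2.6}$$

Since $s_k\ge0$, summation by parts yields

$$\sum\nolimits^{(i)}w_k(s_k-s_{k+N})\le(w_i+V_n)\sup_k s_k=o(W_n). \tag{2.7}$$

Now multiply (2.6) by $w_k/W_n$ and apply $\sum^{(i)}$. Along the subsequence, the left side tends to $\lambda_i\|z-Uz\|^2$ by (2.5), while the right side is at most $o(1)$ by (2.7) and (2.2). Hence $Uz=z$. $\square$

## 3. Iterative algorithm

Fix $\varepsilon>0$ and set

$$B:=A^*A+\varepsilon I,\qquad u:=A^*b,\qquad v:=u-Bx_\varepsilon. \tag{3.1}$$

We first record the familiar first-order condition for (1.2).

**LEMMA 3.1.** *For every $c\in C$, we have $\langle v,c-x_\varepsilon\rangle\le0$.*

*Proof.* The function $t\mapsto f_\varepsilon(x_\varepsilon+t(c-x_\varepsilon))$ attains its minimum over $[0,1]$ at $t=0$, where its derivative is $-\langle v,c-x_\varepsilon\rangle$. $\square$

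Given $x_0\in H$ and step sizes $\alpha_n\in[0,1]$, the algorithm of [10] is

$$x_n=(I-\alpha_nB)T_nx_{n-1}+\alpha_nu,\qquad n\ge1. \tag{3.2}$$

*Remark 3.2.* For $B=I$, this is Halpern's iteration [8], studied by Wittmann [12] for one mapping and by Bauschke [3] for several; see also [4, Theorem 30.1]. For the ratio condition in (3) below and for more general objectives, see Xu [13, 14] and Yamada [15]. Aoyama and Kimura [1], using a technique of Suzuki [11], reduce iterations such as (3.2) to Halpern's, whose convergence must then be proved separately. Ferreira, Leuştean, and Pinto [7] remove weak compactness from the arguments of Wittmann and Bauschke, but retain asymptotic regularity.

Here is the theorem of Reich and Xu. The order of composition in (4) is the one used in their proof; see Remark 3.6.

**THEOREM 3.3.** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive, with $C=\bigcap_{i=1}^NF(T_i)\neq\emptyset$. Suppose that*

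1. *$\alpha_n\to0$;*
2. *$\sum_n\alpha_n=\infty$;*
3. *either $\alpha_n/\alpha_{n+N}\to1$ or $\sum_n|\alpha_n-\alpha_{n+N}|<\infty$;*
4. *$F(T_{i+N}\circ\cdots\circ T_{i+1})=C$ for $1\le i\le N$.*

*Then, for every $x_0\in H$, the sequence (3.2) converges in norm to $x_\varepsilon$.*

*Proof.* Move the origin to $x_\varepsilon$: replace $x_n$ by $x_n-x_\varepsilon$, $C$ by $C-x_\varepsilon$, and $T_i$ by $T_i(\cdot+x_\varepsilon)-x_\varepsilon$, keeping $v$ as in (3.1). Assumption (4) is preserved, and

$$x_n=(I-\alpha_nB)T_nx_{n-1}+\alpha_nv,\qquad T_n0=0,\qquad \langle v,c\rangle\le0\quad(c\in C). \tag{3.3}$$

We show in three steps that $x_n\to0$.

**Step 1: a one-step inequality.** For all large $n$ we have $\alpha_n(\|A\|^2+\varepsilon)\le1$. The self-adjoint operator $I-\alpha_nB$ then lies between $0$ and $(1-\varepsilon\alpha_n)I$, so its norm is at most $1-\varepsilon\alpha_n$. Take the inner product of the recursion in (3.3) with $2x_n$. Since $\|T_nx_{n-1}\|\le\|x_{n-1}\|$, we get

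$$2\|x_n\|^2\le(1-\varepsilon\alpha_n)\big(\|x_{n-1}\|^2+\|x_n\|^2\big)+2\alpha_n\langle v,x_n\rangle,$$

and therefore

$$(1+\varepsilon\alpha_n)\|x_n\|^2\le\|x_{n-1}\|^2+2\alpha_n\langle v,x_n\rangle. \tag{3.4}$$

In particular, for large $n$, either $\|x_n\|\le2\|v\|/\varepsilon$ or $\|x_n\|\le\|x_{n-1}\|$. Thus $\{x_n\}$ is bounded, and by (1),

$$x_n-T_nx_{n-1}=\alpha_n(v-BT_nx_{n-1})\to0.$$

**Step 2: telescoping.** Choose

$$W_0:=1,\qquad W_n:=\prod_{k=1}^n(1+\varepsilon\alpha_k),\qquad w_n:=W_n-W_{n-1}=\varepsilon\alpha_nW_{n-1}. \tag{3.5}$$

By (2), $W_n\ge\varepsilon\sum_{k\le n}\alpha_k\to\infty$. Multiplied by $W_{n-1}$, inequality (3.4) reads

$$W_n\|x_n\|^2-W_{n-1}\|x_{n-1}\|^2\le\frac2\varepsilon\,w_n\langle v,x_n\rangle.$$

Sum this, absorbing the finitely many initial terms into a constant $K$. With $y_n$ as in (2.4), we obtain

$$\|x_n\|^2\le\frac K{W_n}+\frac2\varepsilon\langle v,y_n\rangle. \tag{3.6}$$

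**Step 3: applying Lemma 2.1.** Only (2.3) remains to be checked. By (1), $q_k:=W_{k+N-1}/W_{k-1}\to1$, and

$$w_{k+N}-w_k=(q_k-1)w_k+\varepsilon q_k(\alpha_{k+N}-\alpha_k)W_{k-1}. \tag{3.7}$$

The first term is $w_k$ times a null sequence, so it contributes $o(W_n)$ to $V_n$ by (2.2). If $\alpha_k/\alpha_{k+N}\to1$, the same is true of the second term. If instead $\sum_k|\alpha_{k+N}-\alpha_k|<\infty$, then

$$\sum_{k=1}^n|\alpha_{k+N}-\alpha_k|\,\frac{W_{k-1}}{W_n}\to0$$

by dominated convergence. So (2.3) holds in both cases.

By Lemma 2.1, all weak cluster points of the bounded sequence $\{y_n\}$ lie in $C$, where $\langle v,\cdot\rangle\le0$. Hence $\limsup_n\langle v,y_n\rangle\le0$, and (3.6) gives $x_n\to0$. $\square$

*Remark 3.4.* The proof never estimates the distance between two iterates, and assumption (3) is used only in a calculation with scalars. Compared with [10], the recursion for $\|x_{n+N}-x_n\|$ and the deduction that the iterates are approximate fixed points of the cycles are gone. The lemma on recursive inequalities [10, Lemma 3.1], applied twice there, gives way to one telescoping sum. The demiclosedness principle is not invoked: the expansion of a square that proves it in Hilbert space (compare Opial [9]) acts directly on the means in (2.6).

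The ingredients are classical. Inequality (3.4) is a variant of [10, (3.20)], and the idea of Lemma 2.1 comes from [2, 5]. Estimate (3.6) is the analogue of Browder's inequality for the implicit scheme [6], with a mean in place of the iterate on the right. What we have not seen elsewhere is their combination to bypass asymptotic regularity.

As in [10], assumption (4) can be omitted for projections.

**COROLLARY 3.5.** *Let $C_1,\dots,C_N$ be closed convex sets with nonempty intersection $C$, and let $T_i$ be the nearest point projection onto $C_i$. Under assumptions (1)–(3), the sequence (3.2) converges in norm to $x_\varepsilon$.*

*Proof.* Projections are nonexpansive and satisfy $\|T_ix-c\|^2\le\|x-c\|^2-\|x-T_ix\|^2$ for $c\in C$. If a point returns to itself after a full cycle, adding these inequalities along the cycle shows that no projection moves it. It therefore lies in $C$, which gives (4). $\square$

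*Remark 3.6.* In [10], assumption (4) is printed in terms of $T_1T_2\cdots T_N$ and its cyclic shifts, and is used in step (5) of the proof in the form stated here. The two forms coincide if the leftmost factor of a printed product acts first. For $N\le2$ they coincide under either convention.

The opposite convention would make the statement false for $N=3$. On $\mathbb R^2$, let

$$T_1(s,t)=(s,-t),\qquad T_2(s,t)=(t,s),\qquad T_3(s,t)=(t,-s).$$

Then $C=\{0\}$, and $T_1\circ T_2\circ T_3$ and its cyclic shifts all equal $-I$, whereas $T_3\circ T_2\circ T_1=I$. Take $A=I$, $\varepsilon=1$, $b=(2,0)$, and $\alpha_n=1/(2n)$. Algorithm (3.2) becomes $nx_n=T_n\big((n-1)x_{n-1}\big)+(1,0)$. Hence $x_{3k}=(2/3,-1/3)$ for all $k\ge1$, although $x_\varepsilon=0$. The products in [10] must therefore be read as in Theorem 3.3.
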